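\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\x}{\mathrm{x}}

\title{\Large\textbf{A Short Convergence Proof for Structured Actor-Critic}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The structured actor-critic method of Wang and Jiang learns how to replenish and dispense a public health inventory by combining basestock policies with concave value functions. Its convergence proof is long, because the step that restores concavity carries noise from one inventory level to another. We give a short proof that the value function slopes and the policies converge almost surely. The concavity step is handled by a single inequality and a deterministic lemma, and the only outside result we use is the convergence of $L^2$-bounded martingales. The argument does not need optimal decisions to be unique, and it shows that the rounded policies are exactly optimal after finitely many iterations.
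\end{abstract}

\section{Introduction}\label{sec:intro}

An agency that distributes naloxone or vaccines must decide, period after period, how much stock to buy and how much to release to its points-of-dispensing (PODs). \citet{wang2018} model these decisions as a two-level Markov decision process (MDP) and solve it with the \emph{structured actor-critic} (S-AC) method.\footnote{We refer throughout to the version of their paper that has both replenish-up-to and dispense-down-to decisions.} The critic learns the slopes of concave value functions by simulating the current policy. The actor averages the decisions that are greedy for the critic. Their main result, Theorem~1, says that both converge almost surely to the optimum.

The obstacle to proving this is the critic's projection step. After one slope is updated, others are overwritten to restore concavity, and this may happen infinitely often. The original proof splits the states according to whether it does. For the first class, it traps the iterates between shrinking deterministic envelopes, using two auxiliary random sequences and nested inductions. For the second class, it adapts Lemma~6.4 of \citet{nascimento2009}.

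We show that it does not matter how often the projection acts. It can raise a slope estimate only to the estimate at a higher inventory level, where the true slope is no larger. So once the higher levels are under control, \emph{the projection cannot create an overestimate}, and averaging removes any overestimate already present.

\paragraph{Our Results.}
\begin{itemize}
\item We prove the convergence theorem of \citet{wang2018} without envelopes, a partition of the states, or any stochastic approximation theorem. One deterministic lemma, with a proof of a few lines, takes their place. We also prove the required concavity directly, so none of their intermediate results is assumed.
\item The same argument gives a little more. It allows ties among optimal decisions, and it shows that the rounded policies are optimal from some iteration on.
\item The printed description of S-AC admits two readings at three points. We state the reading we use, and show by example that the theorem is false under each alternative.
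\end{itemize}

Section~\ref{sec:lit} discusses earlier work. Sections~\ref{sec:model} and~\ref{sec:structure} give the model and its structure, and Section~\ref{sec:alg} gives the algorithm and the convergence results. Complete proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:readings} contains the examples and is not needed for the proofs.

\section{Literature Review}\label{sec:lit}

The projection in S-AC is that of the leveling algorithm of \citet{topaloglu2003}, who prove convergence when a fixed concave function is estimated from sample gradients. \citet{papadaki2003} treat a related scheme for monotone functions, and \citet{kunnumkal2010} study max-norm projections. In dynamic programming the observations are biased by the current approximation. \citet{nascimento2009} and \citet{jiang2015} handle this case by extending the bounding technique of \citet{tsitsiklis1994} and \citet{bertsekas1996}. The proof of \citet{wang2018}, the only earlier proof for S-AC that we know, follows this line. We keep two of its features: the backward induction over time, and the idea, taken there from \citet{nascimento2009}, of passing upper bounds down from the highest inventory level.

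Our other tools are classical. Recursions bounded by the maximum of a vanishing term and a contracting term go back to \citet{dvoretzky1956}, and \citet{derman1959} analyze them path by path, given a convergent noise series. Adding the tail of that series to the iterate is a simple case of the perturbed-state method \citep{kushner2003}. Our contribution is to see that each coordinate of the projected recursion has this form. A backward induction in which later decisions become exactly optimal in finite time is used by \citet{wang2022} for Monte Carlo exploring starts, an algorithm with no projection.

For concavity, \citet{wang2018} rely on the $L^\natural$-convexity results of \citet{zipkin2008} and \citet{chen2014}. The functions involved have one variable, so the familiar greedy argument of marginal analysis \citep{fox1966} is enough.

\section{Model Formulation}\label{sec:model}

We recall the model of \citet{wang2018}. The periods are $t=0,\dots,T-1$ and the inventory levels are $\mZ=\{0,\dots,R\}$. The information process $\{W_t\}$ is a Markov chain on a finite set, and $\E_w$ denotes expectation given $W_t=w$. All decisions are integers.

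\subsection{The Dispensing MDP}

In period $t$, PODs with attributes $\Xi_{t,0},\dots,\Xi_{t,n-1}$ arrive in turn. Given the information process, the law of $\Xi_{t,i}$ depends on it only through $W_t$. Giving $y$ units to a POD with attribute $\xi$ earns utility $u_w(y,\xi)$. We take each $u_w(y,\Xi_{t,i})$ to be square-integrable.\footnote{This is automatic for bounded utilities or finitely many attributes. The original proof takes demand to be bounded, and the stochastic approximation theorem it invokes needs noise of bounded variance.} With $U_{w,n}=0$, the value of having $q$ units at the $i$th arrival is
\begin{equation}\label{eq:lower}
U_{w,i}(q,\xi)=\max_{0\le y\le q}\bigl\{u_w(y,\xi)+\E_w\,U_{w,i+1}(q-y,\Xi_{t,i+1})\bigr\}.
\end{equation}
We write $U_w(q)=\E_w\,U_{w,0}(q,\Xi_{t,0})$, suppressing any dependence on $t$.

\subsection{The Inventory Control MDP}

Each period has two \emph{stages}. At stage $(t,\rep)$ the inventory is replenished from $r$ up to some $z\ge r$, at unit cost $c_w$. At stage $(t,\dis)$ it is dispensed down to some $d\le z$, and $z-d$ units go to the PODs. With holding cost $h$ and disposal cost $b$, the optimal postdecision values satisfy $\tilde V^\dis_{T-1}(d,w)=-bd$ and
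\begin{equation}\label{eq:bellman}
\begin{aligned}
\tilde V^\rep_t(z,w)&=-c_wz+\max_{0\le d\le z}\bigl\{U_w(z-d)+\tilde V^\dis_t(d,w)\bigr\},\\
\tilde V^\dis_t(d,w)&=\E_w\Bigl[(c_{W_{t+1}}-h)\,d+\max_{d\le z\le R}\tilde V^\rep_{t+1}(z,W_{t+1})\Bigr]\qquad(t<T-1).
\end{aligned}
\end{equation}
The sets of optimal decisions at the two stages are
\[
\argmax_{r\le z\le R}\ \tilde V^\rep_t(z,w)
\qquad\text{and}\qquad
\argmax_{0\le d\le z}\ \bigl\{U_w(z-d)+\tilde V^\dis_t(d,w)\bigr\}.
\]
Let $I^\rep_t(r,w)$ and $I^\dis_t(z,w)$ be the smallest real intervals containing these sets. For $\x\in\{\rep,\dis\}$ and $z\in\mZ$, define
\[
v^\x_t(z,w)=\tilde V^\x_t(z,w)-\tilde V^\x_t(z-1,w),\qquad\text{where }\tilde V^\x_t(-1,w)=0.
\]
The entries with $z\ge1$ are slopes, while the entry $z=0$ stores the value $\tilde V^\x_t(0,w)$.

\section{Structural Properties}\label{sec:structure}

A function on consecutive integers is \emph{concave} if its increments are nonincreasing.

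\begin{assumption}\label{as:concave}
Every utility function $u_w(\cdot,\xi)$ is concave.
\end{assumption}

\begin{proposition}\label{prop:structure}
Under Assumption~\ref{as:concave}, the following hold at every stage and state.
\begin{enumerate}
\item The slopes $v^\x_t(\cdot,w)$ are nonincreasing on $\{1,\dots,R\}$.
\item Every integer in $I^\x_t(z,w)$ is an optimal decision, and $l\mapsto\max\{r,l\}$ maps $I^\rep_t(0,w)$ into $I^\rep_t(r,w)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:structure}.
\end{proof}

\section{The Structured Actor-Critic Method}\label{sec:alg}

\subsection{Algorithm Description}\label{sec:description}

After iteration $k$, the critic holds estimates $\bar v^{\x,k}_t(z,w)$. The actor holds real numbers $\bar l^k_t(w)$ and $\bar\pi^{\dis,k}_t(z,w)$, and replenishes by the basestock rule $\bar\pi^{\rep,k}_t(r,w)=\max\{r,\bar l^k_t(w)\}$. The \emph{rounded policy} $\tilde\pi^{\x,k}_t$ takes the feasible integer nearest to $\bar\pi^{\x,k}_t$.

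Observations in iteration $k$ come from running the rounded policies along a simulated path $(\check w_\tau,\check\xi_\tau)_{\tau\ge t}$ of $(W_\tau,\Xi_{\tau,0})_{\tau\ge t}$. The simulated values are given by $\hat V^\dis_{T-1}(d)=-bd$ and
\begin{equation}\label{eq:rollout}
\begin{aligned}
\hat V^\rep_\tau(z)&=-c_{\check w_\tau}z+U_{\check w_\tau,0}(z-d,\check\xi_\tau)+\hat V^\dis_\tau(d),
&\quad\text{where }d&=\tilde\pi^{\dis,k-1}_\tau(z,\check w_\tau),\\
\hat V^\dis_\tau(d)&=(c_{\check w_{\tau+1}}-h)\,d+\hat V^\rep_{\tau+1}(z),
&\quad\text{where }z&=\tilde\pi^{\rep,k-1}_{\tau+1}(d,\check w_{\tau+1}).
\end{aligned}
\end{equation}
We set $\hat V^\x_t(-1)=0$. Note that $\hat V^\x_t$ uses only the policies of stages strictly later than $(t,\x)$.

\begin{algo}[S-AC]\label{alg:sac}
Start from any estimates. For $k=1,2,\dots$ and $t=0,\dots,T-1$, perform the following steps, with Steps 2--4 done for both values of $\x$.
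\begin{enumerate}
\item Observe $w^k_t$. Choose levels $z^{\rep,k}_t,z^{\dis,k}_t\in\mZ$ and stepsizes $\tilde\alpha^k_t,\tilde\beta^k_t\ge0$. Put
\[
\alpha^{\x,k}_t(z,w)=\tilde\alpha^k_t\,\1\{z=z^{\x,k}_t,\ w=w^k_t\},\qquad
\beta^k_t(w)=\tilde\beta^k_t\,\1\{w=w^k_t\}.
\]
In Steps 2--6, $w=w^k_t$. Estimates for other information states are carried over unchanged.
\item Simulate a path from $W_t=w$ and set $\hat v^{\x,k}_t=\hat V^\x_t(z^{\x,k}_t)-\hat V^\x_t(z^{\x,k}_t-1)$.
\item For $z\in\mZ$, set $\tilde v^{\x,k}_t(z,w)=\bigl(1-\alpha^{\x,k}_t(z,w)\bigr)\,\bar v^{\x,k-1}_t(z,w)+\alpha^{\x,k}_t(z,w)\,\hat v^{\x,k}_t$.
\item With $j=z^{\x,k}_t$, project:
\[
\bar v^{\x,k}_t(z,w)=
\begin{cases}
\max\{\tilde v^{\x,k}_t(z,w),\,\tilde v^{\x,k}_t(j,w)\}&\text{if }1\le z<j,\\
\min\{\tilde v^{\x,k}_t(z,w),\,\tilde v^{\x,k}_t(j,w)\}&\text{if }1\le j<z,\\
\tilde v^{\x,k}_t(z,w)&\text{otherwise.}
\end{cases}
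\]
\item Take $\hat l\in\argmax_{z\in\mZ}\sum_{i=0}^z\bar v^{\rep,k}_t(i,w)$ and set $\bar l^k_t(w)=(1-\tilde\beta^k_t)\,\bar l^{k-1}_t(w)+\tilde\beta^k_t\,\hat l$.
\item For each $z\in\mZ$, take $\hat d\in\argmax_{0\le d\le z}\bigl\{U_w(z-d)+\sum_{i=0}^d\bar v^{\dis,k}_t(i,w)\bigr\}$ and set
\[
\bar\pi^{\dis,k}_t(z,w)=(1-\tilde\alpha^k_t)\,\bar\pi^{\dis,k-1}_t(z,w)+\tilde\alpha^k_t\,\hat d.
\]
\end{enumerate}
\end{algo}

Let $\mG^k_t$ be the $\sigma$-field generated by the initial estimates, the first $k-1$ iterations, and Step~1 for period $t$ of iteration $k$. The simulations are fresh: given $\mG^k_t$, each path in Step~2 has the law of the process started from $W_t=w^k_t$. \citet{wang2018} choose the levels in Step~1 by an $\epsilon$-greedy rule, but any rule meeting Assumption~\ref{as:step} below will do.

Algorithm~\ref{alg:sac} settles three points on which their description can be read in two ways. Appendix~\ref{app:readings} shows that the theorem is false in general under each of the other readings.
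\begin{itemize}
\item \emph{Only slopes are projected.} Their projection formula gives no range for $z$, but they claim monotonicity only for $z\ge1$. We leave the entry $z=0$ out.
\item \emph{Step 6 uses the expected utility.} Their text defines $\hat d$ through the optimality equation, which contains $U_w$. Their pseudocode shows $U_{w,0}(\cdot,\xi^k_{t,0})$ at an observed attribute. We follow the text. The two agree when $W_t$ determines $\Xi_{t,0}$.
\item \emph{A stepsize is a nonnegative number fixed before the observation it weights.} Their filtration formally lets it depend on that observation, but their proof treats the weighted noise as having mean zero.
\end{itemize}

\subsection{Convergence Analysis}

We use the stepsize conditions of \citet{wang2018}.

\begin{assumption}\label{as:step}
Almost surely, for all $\x,t,z,w$, each of the sequences $\{\alpha^{\x,k}_t(z,w)\}_k$ and $\{\beta^k_t(w)\}_k$ has an infinite sum and a finite sum of squares.
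\end{assumption}

The next lemma contains the whole analysis of the projection, and involves no probability. Condition (b) says that an entry is raised no further than some entry to its right, and lowered no further than some entry to its left.

\begin{lemma}\label{lem:main}
Let $J$ be a finite set of integers and let $v:J\to\mathbb R$ be nonincreasing. Given real numbers $\bar v^k(z)$, $\hat v^k$, and $\alpha^k(z)\ge0$, put $\tilde v^k(z)=(1-\alpha^k(z))\,\bar v^{k-1}(z)+\alpha^k(z)\,\hat v^k$. Suppose that for every $z\in J$:
\begin{enumerate}
\item[(a)] $\alpha^k(z)\to0$, $\sum_k\alpha^k(z)=\infty$, and the series $\sum_k\alpha^k(z)\,(\hat v^k-v(z))$ converges;
\item[(b)] for all $k\ge1$, with $j$ ranging over $J$ and empty inner extrema omitted,
\[
\min\Bigl\{\tilde v^k(z),\ \min_{j<z}\bar v^k(j)\Bigr\}\ \le\ \bar v^k(z)\ \le\ \max\Bigl\{\tilde v^k(z),\ \max_{j>z}\bar v^k(j)\Bigr\}.
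\]
\end{enumerate}
Then $\bar v^k(z)\to v(z)$ for every $z\in J$.
\end{lemma}
\begin{proof}[Sketch of Proof]
Work downward in $z$, and add the tail of the series in (a) to the error. The excess of this corrected error over any $\epsilon>0$ eventually shrinks by the factor $1-\alpha^k(z)$ at every iteration, whether or not the projection acts. Appendix~\ref{app:lemma} has the full proof.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:concave} and~\ref{as:step}, the following hold almost surely for every stage $(t,\x)$ and state $(z,w)$.
\begin{enumerate}
\item $\bar v^{\x,k}_t(z,w)\to v^\x_t(z,w)$.
\item $\dist\bigl(\bar\pi^{\x,k}_t(z,w),\,I^\x_t(z,w)\bigr)\to0$. In particular, $\bar\pi^{\x,k}_t(z,w)$ converges to the optimal decision whenever that decision is unique.
\item The rounded decision $\tilde\pi^{\x,k}_t(z,w)$ is optimal for all sufficiently large $k$.
\end{enumerate}
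\end{theorem}
\begin{proof}[Sketch of Proof]
Work backward through the stages. Part~3 for later stages makes all but finitely many observations unbiased, so Lemma~\ref{lem:main} gives Part~1. The actor then eventually averages only optimal decisions, which gives Parts~2 and~3. Appendix~\ref{app:theorem} has the full proof.
\end{proof}

\citet{wang2018} also assume unique maximizers, so that they can speak of \emph{the} optimal policy. When the optimal policy is unique, each interval $I^\x_t(z,w)$ is a point, and Parts~1 and~2 are their Theorem~1. When optimal decisions are tied, convergence to a single one can fail (Appendix~\ref{app:readings}).

\section{Conclusions}

The convergence of S-AC rests on two facts. The projection passes overestimates in one direction only, and underestimates only in the other. Rounding turns convergence of the later policies into exact optimality, which removes the bias from the critic's observations. The proof of Lemma~\ref{lem:main} works for any finite partially ordered set $J$, so it may also help with other methods that enforce monotonicity.

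\appendix

\section{Proofs}\label{app:proofs}

We cite one result: a martingale whose second moments are uniformly bounded converges almost surely to a finite limit \citep[Section~12.1]{williams1991}. We also use the following consequence of $1-a\le e^{-a}$:
\begin{equation}\label{eq:decay}
\text{if }\ 0\le\delta_k\le(1-a_k)\,\delta_{k-1}\ \text{ for all large $k$ and }\ \textstyle\sum_k a_k=\infty,\ \text{ then }\ \delta_k\to0.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:structure}}\label{app:structure}

Let $f$ and $g$ be concave on $\mZ$. Two operations preserve concavity.

First, $\max_{0\le d\le z}\{f(z-d)+g(d)\}$ equals $f(0)+g(0)$ plus the sum of the $z$ largest of the $2R$ increments of $f$ and $g$. Indeed, each $d$ selects $z$ of these increments, and by concavity the $z$ largest can be taken as initial segments of the two lists. This sum is concave in $z$.

Second, if $l$ is any maximizer of $f$, then $\max_{r\le z\le R}f(z)=f(\max\{r,l\})$. The increments of this function of $r$ are $\min\{f(r)-f(r-1),0\}$, which are nonincreasing.

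The recursions \eqref{eq:lower} and \eqref{eq:bellman} use only these two operations, expectations, and the addition of linear functions. Backward induction therefore shows that $U_w$, and then every $\tilde V^\x_t(\cdot,w)$, is concave. This is Part~1.

Both decision problems thus have concave objectives, so their maximizers are consecutive integers. By the second observation, the nondecreasing map $l\mapsto\max\{r,l\}$ sends both endpoints of $I^\rep_t(0,w)$ into $I^\rep_t(r,w)$. This gives Part~2.\qed

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

We show that $\limsup_k\bar v^k(z)\le v(z)$ by downward induction on $z$. Suppose this holds at every $j>z$, which is vacuous for the largest $z$. Fix $\epsilon>0$, write $a_k=\alpha^k(z)$, and set
\[
s_k=\sum_{i>k}a_i\,\bigl(\hat v^i-v(z)\bigr),\qquad e_k=\bar v^k(z)-v(z)+s_k-\epsilon .
\]
By (a), $s_k\to0$. For all large $k$ we have $a_k\le1$ and
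\begin{align*}
\tilde v^k(z)-v(z)+s_k-\epsilon&=(1-a_k)\,e_{k-1}+a_k\,(s_{k-1}-\epsilon)\ \le\ (1-a_k)\,e_{k-1},\\
\bar v^k(j)-v(z)+s_k-\epsilon&\le0\qquad\text{for all }j>z.
\end{align*}
The first line uses $s_{k-1}=a_k(\hat v^k-v(z))+s_k$. The second uses the induction hypothesis and $v(j)\le v(z)$. The upper bound in (b) now gives
\[
\max\{e_k,0\}\le(1-a_k)\max\{e_{k-1},0\}.
\]
By \eqref{eq:decay}, $\limsup_k e_k\le0$, that is, $\limsup_k\bar v^k(z)\le v(z)+\epsilon$. Since $\epsilon$ is arbitrary, the induction is complete.

The hypotheses are preserved when we reverse the order of $J$ and negate $v$, $\bar v^k$, and $\hat v^k$. Hence $\liminf_k\bar v^k(z)\ge v(z)$ as well.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

We use backward induction over the $2T$ stages. Fix a stage $(t,\x)$ and suppose that Part~3 holds almost surely at all later stages, which is vacuous for $(T-1,\dis)$. Fix $w$, and drop $t$ and $\x$ from the notation where no confusion arises.

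\paragraph{The critic.} Fix $z$, and let $a_k=\alpha^k(z,w)$ and $m^k=\E[\hat v^k\mid\mG^k]$. The stepsize $a_k$ is $\mG^k$-measurable and $\hat v^k$ is $\mG^{k+1}$-measurable. The conditional variance of $\hat v^k$ is at most a constant $C$, because the utilities are square-integrable and there are finitely many states and rounded policies. For each positive integer $N$, the partial sums of
\[
\sum_k a_k\,\1\{a_1^2+\dots+a_k^2\le N\}\,(\hat v^k-m^k)
\]
therefore form a martingale with second moments at most $CN$, and converge almost surely. By Assumption~\ref{as:step}, almost surely some $N$ makes all the indicators equal to one. Hence
\begin{equation}\label{eq:series}
\textstyle\sum_k a_k\,(\hat v^k-m^k)\quad\text{converges almost surely.}
\end{equation}

Consider the $\mG^k$-measurable event that the rounded policies $\tilde\pi^{k-1}$ of all later stages are optimal in every state. On this event the decisions in \eqref{eq:rollout} attain the maxima in \eqref{eq:bellman}. Taking expectations over the simulated path then turns \eqref{eq:rollout} into \eqref{eq:bellman}, so $m^k=v(z^k,w^k)$. By the induction hypothesis, almost surely this event occurs for all large $k$. Also, $a_k=0$ unless $(z^k,w^k)=(z,w)$. Thus $\sum_k a_k(\hat v^k-v(z,w))$ differs from the series in \eqref{eq:series} in finitely many terms. With Assumption~\ref{as:step}, this verifies condition (a) of Lemma~\ref{lem:main} almost surely.

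Step~4 alters neither the visited entry $j$ nor the entry $0$, so its formula gives condition (b) both for $J=\{1,\dots,R\}$ and for $J=\{0\}$. On each of these sets $v(\cdot,w)$ is nonincreasing, by Proposition~\ref{prop:structure}. Lemma~\ref{lem:main} gives Part~1.

\paragraph{The actor.} If $\x=\rep$, let $p_k=\bar l^k_t(w)$, $I=I^\rep_t(0,w)$, and $\gamma_k=\beta^k_t(w)$. If $\x=\dis$, fix $z$ and let $p_k=\bar\pi^{\dis,k}_t(z,w)$, $I=I^\dis_t(z,w)$, and $\gamma_k=\sum_{j\in\mZ}\alpha^{\dis,k}_t(j,w)$. In both cases $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$.

If $\gamma_k=0$, then $p_k=p_{k-1}$. Otherwise $p_k=(1-\gamma_k)p_{k-1}+\gamma_k\hat p_k$, where $\hat p_k$ is the maximizer in Step~5 or~6. By Part~1, the objective in that step converges to the true one. Each of the finitely many suboptimal decisions is therefore eventually beaten by an optimal one, so $\hat p_k\in I$ once $k$ is large. Since $\dist(\cdot,I)$ is convex,
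\[
\dist(p_k,I)\le(1-\gamma_k)\,\dist(p_{k-1},I)\qquad\text{for all large }k,
\]
and \eqref{eq:decay} gives $\dist(p_k,I)\to0$. This is Part~2 for $\x=\dis$. For $\x=\rep$, Part~2 follows because $l\mapsto\max\{r,l\}$ is $1$-Lipschitz and maps $I$ into $I^\rep_t(r,w)$.

Finally, a number at distance less than $1/2$ from $I^\x_t(z,w)$ rounds to an integer in that interval, and this integer is optimal by Proposition~\ref{prop:structure}. This proves Part~3 and completes the induction.\qed

\section{Other Readings of the Algorithm}\label{app:readings}

Take $T=2$, $R=n=1$, a single information state, $c=3$, $h=b=1$, and $u(y,\xi)=\xi y$, with $\xi$ equally likely to be $1$ or $9$. Listing each function by its values at $0$ and $1$, we get from \eqref{eq:bellman}
\[
\tilde V^\dis_1=(0,-1),\qquad \tilde V^\rep_1=(0,2),\qquad \tilde V^\dis_0=(2,4),\qquad \tilde V^\rep_0=(2,4).
\]
The unique optimal policy replenishes up to $1$ and dispenses down to $0$. Let the levels in Step~1 be independent and uniform, and let the stepsizes be $1/k$. Both assumptions then hold.

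\paragraph{Projecting the entry $z=0$.} If Step~4 includes this entry, every visit to level $0$ ends with $\bar v^k(0,w)\ge\bar v^k(1,w)$. Convergence then requires $v^\x_t(0,w)\ge v^\x_t(1,w)$ for all $\x,t,w$. The example violates this, since $v^\rep_1=(0,2)$. When the requirement does hold, our proof applies with $J=\mZ$.

\paragraph{Sampling the utility in Step 6.} Suppose that $U_w$ is replaced by $U_{w,0}(\cdot,\xi^k)$ for a fresh attribute $\xi^k$. Suppose also that there are finitely many attributes, and that each function $d\mapsto U_{w,0}(z-d,\xi)+\tilde V^\dis_t(d,w)$ has a unique maximizer $d^*(\xi)$. If the slopes converge to the true ones, then $\hat d=d^*(\xi^k)$ for all large $k$. The martingale argument for \eqref{eq:series}, and Lemma~\ref{lem:main} with one index, then give
\[
\bar\pi^{\dis,k}_t(z,w)\to\E_w\,d^*(\Xi_{t,0}).
\]
So our induction goes through if this mean always lies in $I^\dis_t(z,w)$, and the theorem fails otherwise. In the example, at $t=0$ and $z=1$, the decision $d=0$ scores $\xi+2$ and the decision $d=1$ scores $4$. The mean is $1/2$, while the optimal decision is $0$.

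\paragraph{Choosing the stepsize after the observation.} Start the example from the true slopes and the optimal policy. The last dispensing stage stays exact, so the observation of $v^\rep_1(1)=2$ is always $\check\xi_1-3\in\{-2,6\}$. Replace the stepsize by zero whenever this observation is $-2$. Assumption~\ref{as:step} still holds, but the estimate converges to $6$.

\paragraph{Ties.} Change the example to $h=0$ and $\xi\equiv2$. Then $\tilde V^\dis_0=(0,2)$ and the other three functions equal $(0,-1)$. Each has a unique maximizer, yet both dispensing decisions are optimal at $t=0$, $z=1$. If we start from the true slopes and an optimal policy, the slopes never change, and Step~6 faces a tie at every iteration. Breaking it alternately in long enough blocks keeps $\bar\pi^{\dis,k}_0(1)$ from converging. Thus the interval in Part~2 of Theorem~\ref{thm:main} cannot in general be replaced by a point.

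\end{document}
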